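# Optimal Zero-Error Conversion Rates for Unknown Mixed Qubit States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copies of a qubit state of known purity and unknown Bloch direction can be converted into mixed qubits of another purity. With vanishing error, the optimal rates are ratios of eigenvalues of the right-logarithmic-derivative (RLD) Fisher information matrix. We determine the optimal rates when a channel with fixed numbers of inputs and outputs must produce the target product state exactly. The result covers concentration, dilution, measure-and-prepare conversion and wrong-way conversion. Each RLD eigenvalue is replaced by an explicit cumulant generating function, and the rate is an infimum of ratios of these functions, capped at one. Except when the identity channel already performs the task, this rate is strictly below the vanishing-error rate. Measure-and-prepare and wrong-way conversion still have equal rates. In particular, a Bloch vector of length $\lambda$ can be reversed exactly, at a rate approaching one, if and only if the output length is at most $\lambda/(1+2\lambda)$.

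---

What does it cost to make no error at all? Consider the qubit states

$$\rho_\lambda=\tfrac12(\mathbb I+\lambda\,\hat n\cdot\vec\sigma),$$

where the purity level $\lambda$ is known and the direction $\hat n$ is not. Kazi and Marvian [1] studied the conversion of $\rho_\lambda^{\otimes N}$ into $\rho_\mu^{\otimes M}$ with an error that vanishes as $N\to\infty$. They considered four tasks: *concentration* ($\lambda<\mu$), *dilution* ($\lambda\ge\mu$), conversion by a *measure-and-prepare* channel, and *wrong-way* conversion, whose target is $\rho_{-\mu}^{\otimes M}$. All four optimal rates are ratios of the RLD eigenvalues

$$a(\lambda)=\frac{\lambda^2}{1-\lambda},\qquad b(\lambda)=a(-\lambda)=\frac{\lambda^2}{1+\lambda}.$$

Their protocols suppress the error by acting on ever larger blocks. A device of fixed size cannot do this. If it is run on many independent blocks, any nonzero error eventually makes the total output distinguishable from the target. Such a device must be *exact*:

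$$\mathcal E(\rho_\lambda^{\otimes N})=\rho_{\pm\mu}^{\otimes M}\quad\text{for every }\hat n. \tag{1}$$

*Question 1:* How large can $M/N$ be in Eq. (1), and which information-theoretic quantity sets the limit?

Every measure-and-prepare protocol gives a wrong-way protocol, by preparing the reversed states. With vanishing error, nothing better is possible [1].

*Question 2:* Does coherent processing improve the rate of reversal once exactness is required?

Most earlier work on purity conversion concerns approximation. Cirac, Ekert and Macchiavello [2] and Keyl and Werner [3] optimized the fidelity of purification. Bowles, Guţă and Adesso [4] treated purification and dilution through local asymptotic normality. Yamaguchi and Tajima [5] found the vanishing-error rate for arbitrary finite-dimensional states and compact Lie groups. On the exact side, D'Ariano, Demkowicz-Dobrzański, Perinotti and Sacchi [6] proved that cloning without correlations is impossible. Their obstruction gives $M\le N$ here and settles dilution. We are not aware of a determination of the other three zero-error rates.

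This Letter answers both questions.

*From RLD eigenvalues to generating functions.* For $t>0$ and $-1\le\lambda<1$, define

$$F_t(\lambda)=\log\left[\cosh\frac{t\lambda}{1-\lambda}+\lambda\sinh\frac{t\lambda}{1-\lambda}\right]. \tag{2}$$

This is the cumulant generating function of a random variable that equals $\pm\lambda/(1-\lambda)$ with probability $(1\pm\lambda)/2$. The mean of that variable is $a(\lambda)$, and for $\lambda\neq0$,

$$F_t(\lambda)=a(\lambda)\left[t+\tfrac{1+\lambda}{2}t^2+O(t^3)\right]. \tag{3}$$

Thus $F_t(\lambda)$ refines the larger RLD eigenvalue, and $F_t(-\lambda)$ refines the smaller one.

*Zero-error rates.* For each task, let $R_0$ be the supremum of $M/N$ over all exact conversions.

**Theorem 1.** *Let $0<\lambda\le1$ and $0<\mu<1$. Then $R_0$ is given by Table I. For every $R<R_0$, exact conversion with $M=\lfloor RN\rfloor$ is possible for all sufficiently large $N$.*

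| Conversion task | Vanishing error [1] | Zero error |
|---|---|---|
| Concentration | $a(\lambda)/a(\mu)$ | $\inf_{t>0}F_t(\lambda)/F_t(\mu)$ |
| Dilution | $b(\lambda)/b(\mu)$ | $1$ |
| Measure-and-prepare | $b(\lambda)/a(\mu)$ | $\min\{1,\ \inf_{t>0}F_t(-\lambda)/F_t(\mu)\}$ |
| Wrong-way | $b(\lambda)/a(\mu)$ | $\min\{1,\ \inf_{t>0}F_t(-\lambda)/F_t(\mu)\}$ |

TABLE I. Optimal rates from purity level $\lambda$ to purity level $\mu$.

By Eq. (3), each ratio in the last column starts at the vanishing-error rate as $t\to0$ and has negative initial slope. Exactness therefore always costs something, although the cost can be small. For $\lambda=1/2$ and $\mu=2/3$, the concentration rate drops from $3/8$ to about $0.374$, and the measure-and-prepare rate drops from $1/8$ to about $0.110$. For pure inputs, the latter rate drops from $(1-\mu)/(2\mu^2)$ to $\min\{1,(1-\mu)/(2\mu)\}$.

The last two rows answer Question 2 in the negative. Their common value is one exactly when

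$$\mu\le\frac{\lambda}{1+2\lambda}. \tag{4}$$

The single-qubit universal-NOT gate [7] reaches only $\mu=\lambda/3$. A collective measurement can therefore reverse weakly polarized qubits with almost no relative shrinking, while leaving the outputs exactly independent.

*Upper bound on the rate.* Schur sampling turns $\rho_\lambda^{\otimes N}$ into a random number $n$ of qubits in the symmetric subspace. Following [1], we call their state a *Schur-transformed state*. Its two RLD eigenvalues are approximately $n\alpha(\lambda)$ and $n\beta(\lambda)$, where

$$\alpha(\lambda)=\frac{\lambda}{1-\lambda},\qquad\beta(\lambda)=\frac{\lambda}{1+\lambda}.$$

A protocol with vanishing error only has to reproduce the typical output sectors. An exact protocol must also reproduce the rare sectors that carry unusually much information. Since $\mathrm{SU}(2)$ acts irreducibly on each input sector, covariant postselection cannot enrich it. Rare informative outputs must therefore come from rare informative inputs. This leads to $MF_t(\mu)\le NF_t(\pm\lambda)$ for every $t>0$ and every finite $N$.

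*Optimal protocols.* The main work is to show that, for large $n$, exactness costs nothing to leading order within a single sector.

**Theorem 2.** *Let $0<\lambda,\mu<1$, and consider either of the following cases:*

*(a) $r=\alpha(\lambda)/\alpha(\mu)\le1$, with all channels allowed;*

*(b) $r=\beta(\lambda)/\alpha(\mu)\le1$, with only measure-and-prepare channels allowed.*

*For every $r'<r$ there is an $n_0$ with the following property. If $n\ge n_0$ and $m\le r'n$, an allowed covariant channel converts the $n$-qubit Schur-transformed state of purity level $\lambda$ exactly into the $m$-qubit one of purity level $\mu$.*

Our protocols keep the three-step outline of [1] and change the middle step.

**(i) Schur sampling.** Obtain $n$ and the corresponding Schur-transformed state.

**(ii) Exact sector conversion.** Choose $m$ by matching the quantiles of the input and target Schur distributions. Apply the channel of Theorem 2, or discard everything if $m=0$.

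**(iii) Inverse Schur sampling.** Append singlets and permute the qubits at random.

*Conclusion.* For these conversions, the RLD eigenvalues are the first cumulants of random variables whose full generating functions determine the zero-error rates. Our proof does not give a useful estimate of the block size needed to approach $R_0$. We also do not claim that the exact channels can be built from finitely many SWAP tests.

---

# Supplementary Material

- Appendix A recalls Schur sampling and the large deviations of its outcomes.
- Appendix B describes covariant maps between symmetric subspaces.
- Appendix C proves Theorem 2.
- Appendix D proves that the rates in Theorem 1 are achievable.
- Appendix E proves the matching upper bounds.

## Appendix A: Schur-Transformed States and Their Weights

Let $\mathcal H_n$ be the symmetric subspace of $n$ qubits, with spin operators $J_1,J_2,J_3$. Put

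$$z=\frac1\lambda,\qquad q=\frac{1-\lambda}{1+\lambda}=\frac{z-1}{z+1}.$$

The Schur-transformed state $\tau_n(z)$ is the normalized restriction of $\rho_\lambda^{\otimes n}$ to $\mathcal H_n$. Its eigenvalues are proportional to $1,q,\dots,q^n$.

Schur sampling maps $\rho_\lambda^{\otimes N}$ to $\tau_n(z)$, for $0\le n\le N$ and $n\equiv N\pmod 2$, with probability

$$\binom N{\frac{N-n}2}\Big(\frac{1+\lambda}2\Big)^{\frac{N+n}2}\Big(\frac{1-\lambda}2\Big)^{\frac{N-n}2}\,\frac{2n+2}{N+n+2}\,(1+q+\dots+q^n).$$

Inverse Schur sampling recovers $\rho_\lambda^{\otimes N}$ exactly from this ensemble. Both operations are covariant [1,2].

Define

$$\psi_\lambda(\theta)=\log(\cosh\theta+\lambda\sinh\theta),\qquad I_\lambda(x)=\sup_\theta\,[\theta x-\psi_\lambda(\theta)].$$

Then $F_t(\lambda)=\psi_\lambda(t\alpha(\lambda))$ and $F_t(-\lambda)=\psi_\lambda(t\beta(\lambda))$. For $\lambda<1$, the function $I_\lambda$ is continuous on $[0,1]$, has its minimum value $0$ at $\lambda$, and satisfies $I_\lambda''(x)=1/(1-x^2)$. Stirling's formula gives, uniformly in the allowed $n$ and for fixed $\theta>0$,

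$$\mathbb P(n)=e^{-NI_\lambda(n/N)+O(\log N)},\qquad \mathbb E\,e^{\theta n}=e^{N\psi_\lambda(\theta)+O(\log N)}. \tag{A1}$$

The second formula also holds for $\lambda=1$, where $n=N$.

## Appendix B: Covariant Maps on the Symmetric Subspace

### 1. Multipliers

For a spherical harmonic $Y$ of degree $L$, set

$$T_n(Y)=\int Y(\hat u)\,|\hat u\rangle\langle\hat u|^{\otimes n}\,d\hat u,$$

where $d\hat u$ is the uniform probability measure. The Funk–Hecke formula gives

$$\|T_n(Y)\|_2^2=\frac{n!^2}{(n-L)!\,(n+L+1)!}\,\|Y\|_2^2 \tag{B1}$$

for $L\le n$, and $T_n(Y)=0$ for $L>n$. These operators span the spin-$L$ component of the operator space on $\mathcal H_n$, which has multiplicity one.

For $n\ge m$, every covariant linear map from operators on $\mathcal H_n$ to operators on $\mathcal H_m$ therefore has the form

$$T_n(Y)\mapsto h(L)\,T_m(Y).$$

We call the function $h$ on $\{0,\dots,m\}$ its *multiplier*. The map rescales traces by $h(0)$, composition multiplies multipliers, and discarding qubits has multiplier $1$.

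Let $\mathcal P_{n,m}$ be the closed cone of multipliers of completely positive maps. Write $h\preceq h'$ when $h'-h\in\mathcal P_{n,m}$. Throughout,

$$\Lambda=L(L+1),\qquad C_k=1-\frac{\Lambda}{k(k+1)}.$$

We need three facts.

- **(P1)** If $h\in\mathcal P_{m,m}$, then $|h(L)|\le h(0)$. Indeed, the map is $h(0)$ times a channel, and the $h(L)$ are its eigenvalues.
- **(P2)** If $2k(k+1)\ge m(m+2)$, then $C_k\in\mathcal P_{m,m}$. Indeed, the map $X\mapsto\sum_aJ_aXJ_a$ has multiplier $m(m+2)/4-\Lambda/2$, and we may add a nonnegative multiple of the identity map.
- **(P3)** If $h\in\mathcal P_{k-1,k-1}$, then $C_kh\in\mathcal P_{k,k}$. To see this, discard a qubit, apply $h$, and apply the adjoint of discarding, which is proportional to Werner's cloner [8]. By Eq. (B1), the adjoint contributes a positive multiple of $C_k$.

### 2. Extremal channels

Let $d=n-m$. An invariant Choi operator is a combination of the projectors onto total spin $d/2+x$, for $x=0,\dots,m$. The covariant channels thus form a simplex (see, e.g., [9]). Let $\phi_0,\dots,\phi_m$ be the multipliers of its vertices, so that $\phi_x(0)=1$. Every multiplier has a unique expansion

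$$h=\sum_x w_x(h)\,\phi_x,$$

and $h\in\mathcal P_{n,m}$ if and only if all $w_x(h)\ge0$.

**Lemma 3 (coefficients of a multiplier).** *If $h$ is a polynomial in $\Lambda$ of degree less than $x$, then $w_x(h)=0$. Moreover, fix $d\ge1$ and $x$, and put $y=\Lambda/n^2$. If $\max_{L\le m}|h_n(L)-h_\infty(y)|\to0$ for a continuous function $h_\infty$ on $[0,1]$, then*

$$w_x(h_n)\to(2x+d+1)\int_0^1h_\infty(y)\,P_x^{(0,d)}(1-2y)\,(1-y)^d\,dy, \tag{B2}$$

*where $P_x^{(0,d)}$ is a Jacobi polynomial.*

*Proof.* The Kraus operators of discarding carry spin $d/2$. After $k$ further applications of $X\mapsto\sum_aJ_aXJ_a$, they carry spin at most $d/2+k$. Hence polynomials in $\Lambda$ of degree at most $k$ lie in the span of $\phi_0,\dots,\phi_k$. Counting dimensions shows that they fill this span. This proves the first claim and shows that $\phi_x$ has degree $x$.

The Choi projectors are mutually orthogonal. By Eq. (B1), the $\phi_x$ are therefore orthogonal for the weight

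$$(2L+1)\prod_{k=m+1}^nC_k.$$

After normalization, this weight converges to the probability measure proportional to $(1-y)^d\,dy$. Gram–Schmidt orthogonalization then gives $\phi_x\to P_x^{(0,d)}(1-2y)$, and Eq. (B2) follows. ∎

### 3. The map between two Schur-transformed states

Let $z>1$. Substituting $v=\rho_\lambda^{1/2}v'$ shows that

$$\tau_n(z)\propto\int_{\mathbb C^2}e^{-\langle v|\rho_\lambda^{-1}|v\rangle}\,|v\rangle\langle v|^{\otimes n}\,dv\ \propto\ \int(z-\hat n\cdot\hat u)^{-(n+2)}\,|\hat u\rangle\langle\hat u|^{\otimes n}\,d\hat u.$$

We expand the last density in Legendre polynomials. Define

$$u_k(z)=(k+1)!\int_{-1}^1\frac{P_L(\xi)\,d\xi}{(z-\xi)^{k+2}}=2(-\partial_z)^{k+1}Q_L(z),$$

where $Q_L$ is the Legendre function of the second kind and the dependence on $L$ is suppressed. Rodrigues' formula shows that $u_k>0$.

The map with multiplier $u_m(z')/u_n(z)$ sends $\tau_n(z)$ to a positive multiple of $\tau_m(z')$ for every $\hat n$. Consequently,

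$$\frac{u_m(z')}{u_n(z)}\in\mathcal P_{n,m}\quad\Longrightarrow\quad\tau_n(z)\text{ converts exactly into }\tau_m(z'). \tag{B3}$$

We have $u_{k+1}=-u_k'$. Repeated integration gives, for $1\le j\le n$,

$$u_{n-j}(z)=\int_0^\infty\frac{s^{j-1}}{(j-1)!}\,u_n(z+s)\,ds. \tag{B4}$$

Differentiating Legendre's equation $k$ times gives

$$(z^2-1)u_{k+1}-2(k+1)z\,u_k+k(k+1)C_k\,u_{k-1}=0. \tag{B5}$$

Now define

$$E_k=1-\frac{(z^2-1)\,u_{k+1}}{2(k+1)z\,u_k},\qquad\omega=\frac{z^2-1}{4z^2}=\frac{q}{(1+q)^2}<\frac14.$$

Then Eq. (B5) becomes

$$E_k=\frac{\omega\,C_k}{1-E_{k-1}}\qquad(k\ge1). \tag{B6}$$

At $k=L$ we have $E_k=0$, including when $L=0$. Hence $0\le E_k<1/2$ for $k\ge L$. Induction using (P1), (P3) and the geometric series shows that $E_k$ and $(1-E_k)^{-1}$ belong to $\mathcal P_{k,k}$.

**Lemma 4 (lowering the purity or the qubit count).** *Let $d=n-m$ and $\pi=u_m(z)/u_n(z)$.*

*(a) For $s\ge0$, we have $u_n(z+s)/u_n(z)\in\mathcal P_{n,n}$.*

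*(b) We have $\pi\in\mathcal P_{n,m}$. If $d\ge1$, then $E_m\pi\preceq\pi$.*

*(c) If $d\ge3$, then*

$$C_{m+1}\pi\preceq\frac{(m+2)(d-1)}{(m+1)(d-2)}\,\frac{\pi}{4\omega}.$$

*Proof.* (a) Integrate $u_n'/u_n=-2(n+1)z(1-E_n)/(z^2-1)$. The ratio in question is a positive constant times the exponential of an element of $\mathcal P_{n,n}$.

(b) The multiplier $\pi$ is a positive constant times $\prod_{k=m}^{n-1}(1-E_k)^{-1}$. This is a composition of completely positive maps, with a qubit discarded before each one. Omitting the last map gives $(1-E_m)\pi\succeq0$.

(c) By Eqs. (B4) and (B5),

$$(m+1)(m+2)C_{m+1}\pi=\int_0^\infty\left[\frac{2(m+2)z(d-1)}{s}-\frac{(z^2-1)(d-1)(d-2)}{s^2}\right]\frac{s^{d-1}}{(d-1)!}\,\frac{u_n(z+s)}{u_n(z)}\,ds.$$

The bracket is at most $(m+2)^2(d-1)/[4\omega(d-2)]$. Apply (a) and Eq. (B4). ∎

## Appendix C: Exact Conversion Between Schur-Transformed States

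### 1. Concentration

We concentrate in small steps, each consuming a fixed number $d$ of qubits. The first ingredient is a positivity statement whose proof is deferred to Appendix C.3.

**Lemma 5.** *Let $0<q_0<1$ and $0<\theta<1$. For $0<q\le q_0$, put*

$$S=\sqrt{(1-q)^2+4qy},\qquad X=\frac{1+q+S}2.$$

*For all sufficiently large $d$, depending only on $q_0$ and $\theta$, and all integers $x\ge0$,*

$$\int_0^1X^{-d}e^{\theta dX}\,P_x^{(0,d)}(1-2y)\,(1-y)^d\,dy>0.$$

**Lemma 6 (one concentration step).** *Let $Z\subset(1,\infty)$ be a compact interval and let $0<\theta<1$. There is a $d$ such that, for all sufficiently large $n$ and all $z\in Z$, the state $\tau_n(z)$ converts exactly into*

$$\tau_{n-d}\Big(z-\frac{\theta d\,(z-1)}n\Big).$$

*Proof.* Fix $d\ge3$ so large that Lemma 5 applies throughout $Z$ and $t:=\theta d<d-1$. All constants and limits below are uniform in $z\in Z$. Put

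$$m=n-d,\qquad y=\frac\Lambda{n^2},\qquad z_s=z+\frac{(z-1)s}n,\qquad g_s=\frac{u_n(z_s)}{u_n(z)},$$

and define

$$h=\int_{-t}^\infty\frac{(s+t)^{d-1}}{(d-1)!}\,g_s\,ds,\qquad\pi=\int_0^\infty\frac{s^{d-1}}{(d-1)!}\,g_s\,ds.$$

By Eq. (B4), these equal $u_m(z_{-t})/u_n(z)$ and $u_m(z)/u_n(z)$, each multiplied by $[n/(z-1)]^d$. In particular,

$$\pi=\prod_{k=m}^{n-1}\frac{n}{(k+1)(1+q)(1-E_k)}. \tag{C1}$$

By Eq. (B3), we must prove $w_x(h)\ge0$ for all $x\le m$. We treat fixed $x$ and large $x$ separately.

**Fixed $x$.** For $C\in[0,1]$, the map $E\mapsto\omega C/(1-E)$ contracts $[0,1/2]$ by a factor of at most $4\omega<1$. Its fixed point is

$$e(C)=\tfrac12\big(1-\sqrt{1-4\omega C}\big).$$

For $L\ge1$, the recursion (B6) starts at its fixed point when $k=L$, and afterwards $C_k$ changes by at most $2/k$ per step. For $L=0$, $C_k$ is constant. Hence $E_k-e(C_k)=O(1/k)$ uniformly in $L\le k$.

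It follows that $(1+q)(1-E_k)-X\to0$ for $m\le k\le n$, uniformly in $L\le m$. Equation (C1) gives $\pi-X^{-d}\to0$. Integrating $u_m'/u_m$ gives $u_m(z_{-t})/u_m(z)-e^{tX}\to0$. Therefore

$$h-X^{-d}e^{tX}\to0$$

uniformly in $L$. By Lemmas 3 and 5 and compactness of $Z$, for every fixed $x_0$ we have $w_x(h)>0$ for all $x<x_0$ once $n$ is large.

**Large $x$.** We first show that the part of $h$ with $s<0$ can be reflected to $s>0$ at negligible cost.

Let $\|f\|$ be the least $c\ge0$ with $-c\pi\preceq f\preceq c\pi$, so that $|w_x(f)|\le\|f\|\,w_x(\pi)$. By (P2) and Lemma 4(c), multiplication by $C_{m+1}$ is bounded in this norm, uniformly in $n$. The same is then true of multiplication by $y$ and by $C_n$. Equation (C1) gives

$$1\preceq(1-E_{n-1})^{-1}\preceq2^d\pi.$$

Together with Eq. (B6), this yields a constant $K$, independent of $n$, such that

$$\|1\|\le K,\qquad\|E_n\|\le K,\qquad\|yf\|\le K\|f\|. \tag{C2}$$

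For an entire function $\varphi$, Cauchy's estimates now give

$$\|\varphi(y)f\|\le2\|f\|\max_{|y|=2K}|\varphi(y)|. \tag{C3}$$

By Eq. (B5), with dots denoting $s$-derivatives,

$$\frac{z_s^2-1}{(z-1)^2}\,\ddot g+\frac{2(n+2)z_s}{n(z-1)}\,\dot g+\left[\frac{(n+1)(n+2)}{n^2}-y\right]g=0.$$

Put $\gamma_s=e^{(1+q)s/2}g_s$. On $|s|\le t$, the coefficients of the equation for $\gamma$ converge to those of $\ddot\gamma=S^2\gamma/4$. Write

$$\gamma_s=U_s(y)+V_s(y)\,\dot\gamma_0,$$

where $U$ and $V$ are the solutions with initial data $(1,0)$ and $(0,1)$. They are entire in $y$. By continuous dependence on the coefficients, they converge to $\cosh(sS/2)$ and $(2/S)\sinh(sS/2)$, uniformly for $|s|\le t$ and complex $|y|\le2K$.

The initial slope

$$\dot\gamma_0=(1+q)\left[\tfrac12-(1+\tfrac1n)(1-E_n)\right]$$

has bounded norm by Eq. (C2). Since the limit of $V_s$ is odd in $s$, Eq. (C3) gives

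$$\max_{|s|\le t}\big\|\gamma_s+\gamma_{-s}-2\cosh(sS/2)\big\|\to0.$$

The function $\cosh(sS/2)$ is entire in $y$. By Lemma 3, only its Taylor terms $y^k$ with $k\ge x$ contribute to $w_x$, and $\|y^k\|\le K^{k+1}$. Consequently,

$$|w_x(\gamma_s+\gamma_{-s})|\le(\varepsilon_x+\varepsilon_n')\,w_x(\pi)\qquad(|s|\le t), \tag{C4}$$

where $\varepsilon_x\to0$ is independent of $n$, and $\varepsilon_n'\to0$ is independent of $x$.

Let $p(s)=(s+t)^{d-1}e^{-(1+q)s/2}$ for $s\ge-t$, and let $p(s)=0$ otherwise. Then

$$(d-1)!\,h=\int_0^tp(-s)\,(\gamma_s+\gamma_{-s})\,ds+\int_0^\infty[p(s)-p(-s)]\,\gamma_s\,ds. \tag{C5}$$

For $0<s<t$,

$$\log\frac{p(s)}{p(-s)}=(d-1)\log\frac{t+s}{t-s}-(1+q)s\ge c's,\qquad c'=\frac{2(d-1)}t-2>0.$$

With $c=1-e^{-c't}$, concavity gives $1-e^{-c's}\ge cs/t$ on this interval. Hence, for all $s>0$,

$$p(s)-p(-s)\ge c\,s^{d-1}e^{-(1+q)s/2}.$$

By Lemma 4(a), $\gamma_s\succeq0$ for $s\ge0$. Equations (C4) and (C5) therefore imply

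$$w_x(h)\ge\big[c-O(\varepsilon_x+\varepsilon_n')\big]\,w_x(\pi).$$

This is nonnegative for all $x\ge x_0$ and all large $n$, with $x_0$ independent of $n$. The first part of the proof covers $x<x_0$. ∎

*Proof of Theorem 2(a).* Let $z_{\rm in}=1/\lambda$ and $z_{\rm out}=1/\mu$, so that $r=(z_{\rm out}-1)/(z_{\rm in}-1)$. Choose $0<\theta'<\theta<1$ with $r^{1/\theta'}>r'$.

Apply Lemma 6 repeatedly with $Z=[z_{\rm out},z_{\rm in}]$, stopping as soon as the parameter is at most $z_{\rm out}$. After $i$ steps there are $n_i=n-id$ qubits. Since $1-\theta d/k\le(1-d/k)^{\theta'}$ for large $k$, the parameter satisfies

$$z^{(i)}-1\le(z_{\rm in}-1)(n_i/n)^{\theta'}.$$

Before we stop, this forces $n_i>r^{1/\theta'}n$. For large $n$, every step is therefore permitted, and we finish with at least $r^{1/\theta'}n-d\ge r'n$ qubits. Lemma 4(a,b) then raises the parameter to $z_{\rm out}$ and lowers the qubit count to $m$. ∎

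### 2. Measure-and-prepare conversion

Write $A=z^2-1$ and $\nu=n+1$, and define

$$v_k(z)=\frac1{k!}\int_1^z(z-\xi)^kP_L(\xi)\,d\xi>0.$$

Up to constants independent of $L$, the functions $A^{\nu/2}u_n$ and $A^{-\nu/2}v_n$ are the associated Legendre functions $Q_L^\nu$ and $P_L^{-\nu}$ [10]. Both solve

$$(Af')'=(\Lambda+\nu^2/A)f. \tag{C6}$$

Their Wronskian is thus a constant divided by $A$. As $z\to1$, we have $u_n\sim n!\,(z-1)^{-\nu}$ and $v_n\sim(z-1)^\nu/\nu!$, which fixes the constant:

$$u_nv_n\left(\frac{v_n'}{v_n}-\frac{u_n'}{u_n}-\frac{2\nu z}A\right)=\frac2A. \tag{C7}$$

The next lemma, also proved in Appendix C.3, supplies the measurement.

**Lemma 7.** *For all $n\ge1$ and $z>1$, the map on $\mathcal H_n$ with multiplier $u_n(z+2)\,v_n(z)$ is a positive multiple of a measure-and-prepare channel.*

This multiplier differs from $u_n(z+2)/u_n(z)$ by the factor $u_n(z)v_n(z)$. We now remove that factor at the cost of a bounded number of qubits.

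**Lemma 8.** *For each $z>1$ there is a $d$ such that, for all sufficiently large $n$, a covariant measure-and-prepare channel converts $\tau_n(z)$ exactly into $\tau_{n-d}(z+2)$.*

*Proof.* We have $v_k'=v_{k-1}$. Repeated integration of Legendre's equation gives

$$Av_{k-1}-2(k+1)z\,v_k+(k+1)(k+2)C_{k+1}v_{k+1}=0.$$

Hence

$$\tilde E_k:=1-\frac{Av_{k-1}}{2(k+1)z\,v_k}=\frac{(k+2)C_{k+1}v_{k+1}}{2z\,v_k}=\frac{\omega\,C_{k+1}}{1-\tilde E_{k+1}}. \tag{C8}$$

Since $v_{k+1}\le(z-1)v_k/(k+1)$, we have $0\le\tilde E_k\le1/2$ for large $k$. By contraction, $\tilde E_n$ is therefore the limit obtained by running Eq. (C8) downward from the value $0$ at larger and larger indices. In this notation, Eq. (C7) reads

$$\frac1{u_n(z)v_n(z)}=\nu z\,(1-E_n-\tilde E_n). \tag{C9}$$

Let $\omega'>\omega$ be the value of $\omega$ at $z+2$. Choose $d\ge3$, then $K$, and then an integer $\ell$, such that

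$$\frac{d-1}{4\omega'(d-2)}<K<\frac1{4\omega},\qquad2\omega K+(\omega/\omega')^\ell\le\frac12.$$

Put $m=n-d$ and $\pi=u_m(z+2)/u_n(z+2)$. Call a multiplier $g$ *$c$-bounded* if $g\in\mathcal P_{m,m}$ and $g\pi\preceq c\pi$. Such bounds add under sums and multiply under products. We will show that $E_n$ and $\tilde E_n$ are both $\tfrac12$-bounded.

We can write $C_k=1-\eta+\eta C_{m+1}$, where $\eta=(m+1)(m+2)/[k(k+1)]$. For $k>m-\ell$, we have $0<\eta\le1+o(1)$. By (P2) and Lemma 4(c), all these $C_k$ are $K$-bounded when $n$ is large. The geometric series then shows that, for $k>m-\ell$,

$$g\text{ is }\tfrac12\text{-bounded}\quad\Longrightarrow\quad\frac{\omega C_k}{1-g}\text{ is }2\omega K\text{-bounded}. \tag{C10}$$

Since $2\omega K<1/2$, Eq. (C8) shows that $\tilde E_n$ is $\tfrac12$-bounded.

For $E_m$, Eq. (B6) and (P3) give an expansion

$$E_m=\sum_{j\ge1}\omega^jD_j\qquad(0<\omega<1/4),$$

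where the $D_j\in\mathcal P_{m,m}$ do not depend on $z$. We split the sum at $j=\ell$.

- Run Eq. (B6) from the value $0$ at index $m-\ell$ up to index $m$. The result is $2\omega K$-bounded by Eq. (C10). It is a power series in $\omega$ with coefficients in $\mathcal P_{m,m}$, and its first $\ell$ coefficients are $D_1,\dots,D_\ell$. (For $L>m-\ell$ it equals $E_m$, because both recursions vanish at $k=L$.) Hence $\sum_{j\le\ell}\omega^jD_j$ is $2\omega K$-bounded.
- By Lemma 4(b) at $z+2$, the sum $\sum_j\omega'^jD_j$ is $1$-bounded. Hence $\sum_{j>\ell}\omega^jD_j$ is $(\omega/\omega')^\ell$-bounded.

Thus $E_m$ is $\tfrac12$-bounded. By Eqs. (B6) and (C10), so are $E_{m+1},\dots,E_n$. It follows that $(1-E_n-\tilde E_n)\pi\succeq0$.

Finally, Eq. (C9) gives

$$\frac{u_m(z+2)}{u_n(z)}=\big[u_n(z+2)\,v_n(z)\big]\cdot\big[\nu z\,(1-E_n-\tilde E_n)\,\pi\big].$$

This is the measure-and-prepare map of Lemma 7 followed by a covariant completely positive map. After normalization, it is the required channel. ∎

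*Proof of Theorem 2(b).* Here $r=(z_{\rm out}-1)/(z_{\rm in}+1)\le1$, so $z_{\rm out}\le z_{\rm in}+2$. Apply Lemma 8, and then apply Theorem 2(a) from $z_{\rm in}+2$ to $z_{\rm out}$. The threshold for the second conversion is exactly $r$. ∎

### 3. Proofs of the deferred lemmas

*Proof of Lemma 5.* Define

$$c(t)=\int_0^1\frac{X^{-d}e^{tX}}S\,P_x^{(0,d)}(1-2y)\,(1-y)^d\,dy.$$

Since $S=2X-1-q$, we must show that $2c'(t)>(1+q)c(t)$ at $t=\theta d$. We first factor $c(t)$, much as in the partial-wave expansion of the Coulomb Green function.

The Jacobi generating function [10] gives, for every integer $j\ge0$,

$$\frac{X^{j-d}}S=\sum_{k\ge0}q^kP_k^{(0,d-j)}(1-2y).$$

The terms with $k<x$ integrate to zero. For $k=x+i$, use

$$(1-y)^dP_x^{(0,d)}(1-2y)=\frac1{x!}\,\partial_y^x\big[y^x(1-y)^{x+d}\big],$$

$$P_k^{(0,d-j)}(1-2y)={}_2F_1(-k,\,k+d-j+1;\,1;\,y).$$

Integration by parts and the Chu–Vandermonde identity show that the integral of their product is zero for $i>j$. For $i\le j$, it equals

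$$B(x+1,x+d+1)\,\frac{(x+1)_i}{i!\,(2x+d+2)_i}\,\frac{j!}{(j-i)!}\,\frac{(x+d+1-j+i)_x}{x!},$$

where $B$ is the beta function and $(\cdot)_i$ is the rising factorial.

Multiply by $q^{x+i}t^j/j!$ and sum over $i$ and $j-i$. The double sum converges absolutely and factors:

$$c(t)=q^xB(x+1,x+d+1)\,e^{(1+q)t/2}f(qt)\,g(t),$$

where

$$f(s)=e^{-s/2}\,{}_1F_1(x+1;2x+d+2;s),\qquad g(s)=e^{s/2}\,[\xi^x]\,(1-\xi)^{-(x+d+1)}e^{-s\xi}.$$

Here $[\xi^x]$ extracts a Taylor coefficient. Both functions are positive on $[0,d]$. For $g$, this holds because $-(x+d+1)\log(1-\xi)-s\xi$ has positive Taylor coefficients.

Put $\Xi=-sf'/f$ and $\Gamma=sg'/g$. Our goal becomes

$$\Gamma(t)>\Xi(qt).$$

The polynomial factor in $g$ is proportional to the terminating series ${}_1F_1(-x;-2x-d;-s)$. With $k=2x+d+1$, Kummer's equation gives

$$sf''+(k+1)f'+\big(\tfrac d2-\tfrac s4\big)f=0,\qquad sg''-(k-1)g'+\big(\tfrac d2-\tfrac s4\big)g=0.$$

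Let $V(s)=\tfrac d2s-\tfrac14s^2$, which increases on $[0,d]$. Then

$$s\,\Xi'=V-k\Xi+\Xi^2,\qquad s\,\Gamma'=k\Gamma-\Gamma^2-V.$$

We have $\Xi(0)=0$ and $\Xi'(0)=d/(2k+2)>0$. At a first zero of $\Xi'$ in $(0,d)$, we would have $s\Xi''=V'>0$, which is impossible. Hence, on $(0,d)$,

$$k\Xi-\Xi^2<V<k^2/4.$$

By continuity, this also gives $\Xi<k/2$.

Suppose that $\Gamma(t)\le\Xi_0:=\Xi(qt)$, and set $D(s)=\Xi_0-\Gamma(s)$. For $s\in[t,d]$, as long as $D\ge0$,

$$sD'=V(s)-(k\Xi_0-\Xi_0^2)+(k-2\Xi_0)D+D^2\ge\kappa^2+D^2,$$

where

$$\kappa^2=V(t)-V(qt)\ge\tfrac12(1-q_0)\,\theta(1-\theta)\,d^2.$$

Thus $D$ stays nonnegative, and $\arctan(D/\kappa)$ increases by at least $\kappa\log(1/\theta)$ over $[t,d]$. This lower bound tends to infinity with $d$, uniformly in $x$. For large $d$ we have a contradiction, because $D$ is finite on $[t,d]$ and the arctangent is bounded. ∎

*Proof of Lemma 7.* Represent a covariant map on $\mathcal H_n$ as

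$$\Theta(O)=\operatorname{Tr}_2[W(\mathbb I\otimes O)],$$

where $W$ is invariant under joint rotations. The map is a multiple of a measure-and-prepare channel exactly when $W$ is separable. Let

$$\mathsf J_a=J_a\otimes\mathbb I+\mathbb I\otimes J_a,\qquad\Omega=\sum_a\mathsf J_a^2.$$

We also write $\Omega$ for the operation $W\mapsto\Omega W$ on multipliers. We will express the desired multiplier as a positive mixture of terms $e^{T\Omega}h_0$, with $T\ge0$ and $h_0$ separable.

**Step 1: $e^{T\Omega}$ preserves separability of invariant operators.** Let $\mathcal A_aW=\mathsf J_aW+W\mathsf J_a$. The map $e^{T\mathcal A_a^2/4}$ is a Gaussian average of the local filters $W\mapsto e^{\xi\mathsf J_a}We^{\xi\mathsf J_a}$, so it preserves separability. On invariant operators, $\sum_a\mathcal A_a^2=4\Omega$. The Lie–Trotter formula proves the claim.

**Step 2: the action of $\Omega$ on multipliers.** Multiplying $W$ by $\sum_aJ_a\otimes J_a$ replaces $\Theta$ by the map $O\mapsto\sum_aJ_a\Theta(OJ_a)$. Let $s_a(O)=J_aO+OJ_a$ and $\mathrm{ad}_a(O)=[J_a,O]$. Then $\mathrm{ad}_a$ commutes with $\Theta$ and with $s_a$, and

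$$\sum_as_a\,\mathrm{ad}_a=0,\qquad\sum_a\mathrm{ad}_a^2=\Lambda,\qquad\sum_as_a^2=\nu^2-1-\Lambda.$$

The new map is therefore $\tfrac14\big(\sum_as_a\Theta s_a-\Lambda\Theta\big)$.

The operators $s_a$ form a vector under rotations. They anticommute with the spin flip, which acts as $(-1)^L$. Hence they change $L$ by $\pm1$, and $\sum_as_a\Theta s_a$ has a multiplier of the form $c_L^+h(L+1)+c_L^-h(L-1)$. The last identity above and cyclicity of the trace give

$$c_L^++c_L^-=\nu^2-1-\Lambda,\qquad(2L+1)c_L^+=(2L+3)c_{L+1}^-,\qquad c_0^-=0.$$

Solving these relations, we obtain

$$2(\Omega h)(L)=(\nu^2-1-\Lambda)h(L)+\frac{(L+1)[\nu^2-(L+1)^2]}{2L+1}h(L+1)+\frac{L(\nu^2-L^2)}{2L+1}h(L-1). \tag{C11}$$

**Step 3: a differential equation.** Let $A'=z'^2-1$, and set

$$G=(A'/A)^{\nu/2}u_n(z')v_n(z),\qquad\delta=A\partial_z,\qquad\delta'=A'\partial_{z'}.$$

The contiguous relations for $Q_L^\nu$ and $P_L^{-\nu}$ [10] give

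$$[(L+1)^2-\nu^2]\,G(L+1)=[\delta'+(L+1)z'][\delta+(L+1)z]\,G(L),$$

$$(L^2-\nu^2)\,G(L-1)=(Lz'-\delta')(Lz-\delta)\,G(L)\qquad(L\ge1).$$

Substitution into Eq. (C11) yields

$$2\Omega G=\big[\nu^2-1-zz'-\Lambda(1+zz')-\delta\delta'-z'\delta-z\delta'\big]G. \tag{C12}$$

Let $\partial=\partial_z+\partial_{z'}$. Using Eq. (C6) in each variable, we also have

$$\partial(AA'\,\partial G)=\Big[\Lambda(A+A')+\nu^2\Big(\frac{A'}A+\frac A{A'}\Big)+2\delta\delta'+2z'\delta+2z\delta'\Big]G.$$

On the line $z'=z+2$, we have $A+A'=2(1+zz')=2(z+1)^2$. Adding twice Eq. (C12) then cancels $\Lambda$ and the terms containing $\delta$ or $\delta'$:

$$\partial(AA'\,\partial G)+4\Omega G=\Big[\frac{\nu^2(A+A')^2}{AA'}-2(z+1)^2\Big]G.$$

Along this line, put

$$\zeta=\frac2{z+1},\qquad H=\zeta^{-1}(1-\zeta^2)^{-\nu/2}\,G.$$

Since $AA'=16(1-\zeta^2)/\zeta^4$, the equation becomes

$$(1-\zeta^2)H''-2(\nu+1)\zeta H'=[\nu(\nu+1)-\Omega]\,H. \tag{C13}$$

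**Step 4: a positive solution formula.** The left side of Eq. (C13) is the Laplacian on the sphere $\mathbb S^{2\nu+2}$, acting on a function of the height $\zeta$. The function $H$ is smooth at the pole $\zeta=1$, because $v_n$ is $(z-1)^\nu$ times a polynomial.

As $z\to\infty$, the functions $u_n$ and $v_n$ behave as $z^{-n-2-L}$ and $z^{n+1+L}$. Equation (C7) then gives $u_nv_n\sim2/[(2L+1)z]$. Hence $H$ extends continuously to the equator $\zeta=0$, with value

$$h_0(L)=\frac1{2L+1}.$$

This is the multiplier of a spin measurement along a uniformly random axis, followed by preparation of the observed eigenstate. Indeed, dephasing about a fixed axis keeps one of the $2L+1$ dimensions of the spin-$L$ component. Thus $h_0$ is separable.

The eigenvalues of $\Omega$ are at most $n(n+1)<\nu(\nu+1)$. Applying the Feynman–Kac formula in each eigenspace gives

$$H(\zeta)=\mathbb E\big[e^{-\nu(\nu+1)T}e^{T\Omega}\big]\,h_0,$$

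where $T$ is the time at which the diffusion generated by this Laplacian, started at height $\zeta$, first reaches the equator. By Step 1, $H(\zeta)$ is separable. It is a positive multiple of $u_n(z+2)v_n(z)$, which proves the lemma. ∎

## Appendix D: The Three-Step Protocol

Take $\lambda,\mu,r$ as in either case of Theorem 2, and put

$$R_*=\inf_{\theta>0}\frac{\psi_\lambda(r\theta)}{\psi_\mu(\theta)}.$$

Substituting $\theta=t\alpha(\mu)$ identifies $R_*$ with the corresponding infimum in Table I. The bounds $\psi_\lambda(r\theta)\ge\lambda r\theta$ and $\psi_\mu(\theta)\le\theta$, together with the limits $\theta\to\infty$ and $\theta\to0$, give

$$\lambda r\le R_*\le\min\{r,\ r\lambda/\mu\}. \tag{D1}$$

We now match the two Schur distributions. Passing from generating functions to stochastic domination by large deviations is an idea found, for example, in [11].

**Lemma 9 (matching the sectors).** *Let $0<R<R_*$, and let $M$ be the least even integer with $M\ge RN$. There is an $r'<r$ with the following property. For every $n_0$ and all sufficiently large $N$, the quantile coupling of the Schur outcomes $n$ of $\rho_\lambda^{\otimes N}$ and $m$ of $\rho_\mu^{\otimes M}$ satisfies*

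$$m=0\quad\text{or}\quad n\ge\max\{n_0,\ m/r'\}$$

*with probability one.*

*Proof.* Let $\chi(x)=R_*x/r$ for $x\in[0,1]$. By Eq. (D1), $\chi(x)\le\min\{1,\lambda x/\mu\}$. Write $I_\lambda^+=I_\lambda\mathbf 1_{(\lambda,1]}$ and $I_\mu^-=I_\mu\mathbf 1_{[0,\mu)}$.

The definition of $R_*$ gives the upper-tail comparison

$$I_\lambda^+(\chi(x))=\sup_{\theta\ge0}\,[\theta R_*x-\psi_\lambda(r\theta)]\le R_*I_\mu(x). \tag{D2}$$

For the lower tail, Taylor's formula gives, for $0\le v\le1$,

$$I_\lambda(v\lambda)=\lambda^2\int_v^1\frac{w-v}{1-\lambda^2w^2}\,dw.$$

For $0\le w\le1$, the function $(1-\lambda)/(1-\lambda^2w^2)$ decreases in $\lambda$ and is at most one. Also, $(1+\lambda)/(1-\lambda^2w^2)$ is at least one. The number $r\lambda/\mu$ equals $a(\lambda)/a(\mu)$ in case (a) and $b(\lambda)/a(\mu)$ in case (b). In both cases, therefore, $I_\lambda(v\lambda)\ge(r\lambda/\mu)I_\mu(v\mu)$. With Eq. (D1), this yields

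$$I_\lambda(\chi(x))\ge R_*I_\mu(x)\qquad(0\le x\le\mu). \tag{D3}$$

Put $s=R/R_*<1$, and choose $x_1\in(\mu,1)$ with $s\chi(x_1)<\lambda$. The function $I_\lambda^+$ is convex and vanishes on $[0,\lambda]$, so $I_\lambda^+(sy)<sI_\lambda^+(y)$ whenever the right side is positive. Equations (D2) and (D3) thus give the strict inequalities

$$I_\lambda^+(s\chi(x))<R\,I_\mu(x)\quad(x_1\le x\le1),$$

$$I_\lambda(s\chi(x))>R\,I_\mu^-(x)\quad(0\le x\le x_1).$$

By compactness, they hold with a uniform margin when $s$ is replaced by a slightly larger $s'<1$, still with $s'\chi(x_1)<\lambda$. Set $r'=rs/s'$.

For even $k\in[2,M]$, let $x=k/M$ and $n_k=\max\{n_0,k/r'\}$. Then $n_k=Ns'\chi(x)+O(1)$. By Eq. (A1), for large $N$ and uniformly in $k$:

- If $x\ge x_1$, then
$$\mathbb P(m\ge k)\le e^{-NRI_\mu(x)+o(N)}\le e^{-NI_\lambda^+(s'\chi(x))-o(N)}\le\mathbb P(n\ge n_k).$$
- If $x\le x_1$, then
$$\mathbb P(n<n_k)\le e^{-NI_\lambda(s'\chi(x))+o(N)}\le e^{-NRI_\mu^-(x)-o(N)}\le\mathbb P(m<k).$$

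In both cases, $\mathbb P(m\ge k)\le\mathbb P(n\ge n_k)$. Under the quantile coupling, $m\ge k$ therefore implies $n\ge n_k$. ∎

*Proof of achievability in Theorem 1.* Run steps (i)–(iii) with the coupling of Lemma 9. Theorem 2 applies to every pair $(n,m)$ that occurs with $m>0$, and for $m=0$ we discard the input. After step (ii), the ensemble is exactly the Schur ensemble of $\rho_\mu^{\otimes M}$. Step (iii) thus produces $\rho_\mu^{\otimes M}$, and we discard any surplus qubits. In case (b), the whole channel is measure-and-prepare.

This proves achievability for concentration, and for measure-and-prepare conversion when $\lambda<1$ and $\beta(\lambda)\le\alpha(\mu)$. The other cases reduce to it, since depolarizing each input lowers $\lambda$ exactly.

- If $\beta(\lambda)>\alpha(\mu)$, lower $\lambda$ until $\beta(\lambda)=\alpha(\mu)$. Then $r=1$ and $\mu<\lambda<1$, so $R_*=1$.
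- If $\lambda=1$ and $r=\beta(1)/\alpha(\mu)\le1$, the infimum in Table I equals $r$. Depolarize slightly. By the lower bound in Eq. (D1), the achievable rates approach $r$.

Preparing the spin-flipped states turns each measure-and-prepare protocol into a wrong-way protocol. Depolarization achieves dilution at rate one. ∎

This also verifies Eq. (4). The last infimum in Table I is at least one if $\beta(\lambda)\ge\alpha(\mu)$, and it is always at most $\beta(\lambda)/\alpha(\mu)$.

## Appendix E: Upper Bounds on the Zero-Error Rate

**Lemma 10.** *Every exact conversion with $\mu>0$ has $M\le N$.*

*Proof.* This is the obstruction to cloning without correlations [6]. Let $\hat n$ move on a great circle with angle $\varphi$. Every output expectation value is a trigonometric polynomial in $\varphi$ of degree at most $N$. A suitable product of Pauli observables has target expectation $(\pm\mu\cos\varphi)^M$, which has degree $M$. ∎

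**Lemma 11.** *For every $t>0$, exact concentration requires $MF_t(\mu)\le NF_t(\lambda)$, and exact wrong-way conversion requires $MF_t(\mu)\le NF_t(-\lambda)$.*

*Proof.* Twirling preserves Eq. (1), so assume that the channel is covariant. Precompose it with inverse Schur sampling and follow it by Schur sampling. This gives covariant completely positive maps from each input sector $n$ to each output sector $m$. By Schur's lemma, each map is a scalar times a channel $\Phi_{nm}$. The scalars define a coupling of the two Schur distributions, and exactness means that

$$\tau_m'=\sum_n\mathbb P(n\mid m)\,\Phi_{nm}(\tau_n), \tag{E1}$$

where $\tau_n$ and $\tau_m'$ are the input and target sector states.

We apply Petz's proof of RLD monotonicity [12] to each $m$ separately. Let $J$ be the raising or lowering operator about $\hat n$. Any of the sector states $\tau$ satisfies $\tau J=cJ\tau$ for a constant $c$. Put

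$$D=[J,\tau]=(1-c)J\tau,\qquad B=(1-c)^2J\tau J^\dagger.$$

Then

$$\begin{pmatrix}\tau&D^\dagger\\D&B\end{pmatrix}\ge0,$$

and $B=D\tau^{-1}D^\dagger$ if $\tau$ is invertible. Since $\langle JJ^\dagger\rangle=c\langle J^\dagger J\rangle$ and $[J,J^\dagger]=\pm2\hat n\cdot\vec J$,

$$\operatorname{Tr}B=|1-c|\,\big|\langle2\hat n\cdot\vec J\rangle\big|.$$

For concentration, choose the raising operator and put $\kappa=\alpha(\lambda)$. For wrong-way conversion, choose the lowering operator and put $\kappa=\beta(\lambda)$. The latter choice also covers $\lambda=1$, with $c=0$. In both cases, $|1-c|=2\kappa$ for the input and $|1-c|=2\alpha(\mu)$ for the target. The geometric eigenvalues of the target give $|\langle2\hat n\cdot\vec J\rangle|\ge m-1/\alpha(\mu)$.

Apply $\Phi_{nm}$ to each entry of the input block matrix and average as in Eq. (E1). By covariance, the lower-left block becomes $[J,\tau_m']$. Take the Schur complement with respect to the invertible block $\tau_m'$, and then take the trace. The result is

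$$\alpha(\mu)\,m-1\le\kappa\,\mathbb E[n\mid m].$$

Jensen's inequality gives

$$\mathbb E\,e^{t\alpha(\mu)m}\le e^t\,\mathbb E\,e^{t\kappa n}.$$

Apply this inequality to $k$ parallel copies of the channel. By Eq. (A1),

$$kM\,\psi_\mu(t\alpha(\mu))\le kN\,\psi_\lambda(t\kappa)+O(\log k).$$

Divide by $k$ and let $k\to\infty$. ∎

Every exact measure-and-prepare protocol gives an exact wrong-way protocol with the same $N$ and $M$. Lemmas 10 and 11 therefore give all four upper bounds in Table I. Together with Appendix D, this proves Theorem 1. ∎
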